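# A Depth Threshold for Balanced Initialization of Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how deep a linear neural network can be if gradient descent is to train it efficiently from balanced random initialization ($\ell_2$ loss, whitened data). The answer is governed by the input dimension. Consider depth $N$, input dimension $d_0$, output dimension $d$, and hidden layers as narrow as $d$. We prove two results.

*(i)* If $d_0\ge N\cdot\mathrm{poly}(d,1/\epsilon,\log N)$, then for every target matrix of spectral norm at most one, gradient descent reaches loss $\epsilon$ with high probability in $\mathrm{poly}(N,d,1/\epsilon)$ iterations. For a full-rank target and small $\epsilon$, it then converges at a linear rate.

*(ii)* If $N\gg d\,d_0\log N$, then for every full-rank target, with probability about $1/2$ or more, gradient descent with a small learning rate stalls for $\exp(\Omega(N/(d\,d_0)))$ iterations.

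For fixed output dimension and conditioning, the critical depth is therefore $d_0$, up to logarithmic factors. The analysis needs no deficiency margin. It rests on an energy inequality that keeps the trajectory close to one in which the modes of the target evolve independently.

## 1 Introduction

Depth can make a simple learning problem intractable for gradient descent. Shamir (2019) showed that a linear network of width one, initialized independently across layers, needs a number of iterations exponential in its depth. Hu et al. (2020) extended this to Gaussian initialization at any width polynomially smaller than the depth.

Arora et al. (2019a) proposed *balanced initialization* as a remedy that needs no additional width. One draws the end-to-end matrix at random and divides it evenly among the layers. They proved that this gives convergence in time polynomial in depth, for a single output and with probability below $1/2$. Both restrictions stem from their *deficiency margin* condition, which requires the initial loss to beat every rank-deficient matrix. With several outputs, this asks a random guess to outperform a network that has already learned all but one mode of the target.

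It has thus remained unclear whether balanced initialization makes depth harmless in general. To our knowledge, the strongest quantitative result for several outputs is that of Luo et al. (2025). It covers depth four and targets whose singular values are all equal, and it leaves arbitrary depth and arbitrary targets open.

This paper determines, up to logarithmic factors for fixed output dimension and conditioning, the depths at which balanced initialization works with high probability. Below a threshold set by the input dimension, gradient descent succeeds for any target and any number of outputs. Its running time is polynomial jointly in depth, output dimension and inverse accuracy. Above the threshold, exponential slowdown returns on about half of all draws.

Section 2 describes the setting. Section 3 gives a deterministic convergence theorem and derives the threshold. Section 4 discusses earlier work and the ideas we borrow, and Section 5 concludes. Technical proofs are in the appendix.

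## 2 Gradient Descent from Balanced Initialization

Over whitened data, training a linear network with the $\ell_2$ loss amounts to minimizing
$$L^N(W_1,\dots,W_N)=\tfrac12\|W_N\cdots W_1-\Phi\|_F^2$$
for a target $\Phi\in\mathbb R^{d\times d_0}$. We take $N\ge3$ and, transposing if necessary, $d\le d_0$. The spectral norm is written $\|\cdot\|$, and labels are scaled so that $\|\Phi\|\le1$. Put
$$\Gamma=\Phi\Phi^\top,\qquad \phi=\sigma_{min}(\Phi),\qquad W_{j:j'}=W_{j'}\cdots W_j,\qquad W=W_{1:N}.$$
Gradient descent is the iteration
$$W_j(k+1)=W_j(k)-\eta\nabla_j(k),\qquad \nabla_j=W_{j+1:N}^\top(W-\Phi)W_{1:j-1}^\top .$$
We denote the loss at iteration $k$ by $\ell(k)$, and set $\|\nabla\|^2=\sum_j\|\nabla_j\|_F^2$.

Weights are *$\delta$-balanced* if $\|W_{j+1}^\top W_{j+1}-W_jW_j^\top\|_F\le\delta$ for all $j$. Given a matrix $W(0)$ with thin singular value decomposition $UDV^\top$, *balanced initialization* sets
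$$W_N=UD^{1/N},\qquad W_{N-1}=\dots=W_2=D^{1/N},\qquad W_1=D^{1/N}V^\top .$$
Wider layers are padded with zeros. The padding receives zero gradient, so we assume that all hidden widths equal $d$. Every run considered below starts from a balanced initialization.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. For $\Lambda\ge3$, $\mathrm{poly}(\Lambda)$ denotes a quantity at most $\Lambda^C$. The constants $C_0,C_1,C_2$ in the theorems are fixed last.

We will often use the following identity. If symmetric matrices $A,A'$ have orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$, then
$$\|f(A)-g(A')\|_F^2=\sum\nolimits_{i,j}\langle u_i,u'_j\rangle^2\big(f(\alpha_i)-g(\alpha'_j)\big)^2. \tag{1}$$
In particular, a scalar Lipschitz bound on the union of the spectra gives the same bound for matrices in Frobenius norm.

## 3 Convergence Analysis

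### 3.1 Neutral Initialization

A random matrix with many columns is nearly isotropic and nearly uncorrelated with the target. These two properties will replace the deficiency margin.

**Definition 1.** A matrix $W\in\mathbb R^{d\times d_0}$ is *$\theta$-neutral at scale $\omega$* if
$$\|\omega^{-2}WW^\top-I\|_F\le\theta\qquad\text{and}\qquad\|\Phi W^\top\|_F\le\omega\theta/\sqrt N .$$

Random correlations are of order $1/\sqrt{d_0}$. The second condition is therefore where depth and input dimension compete.

### 3.2 Main Theorem

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/2$ and $N^{-1/2}\le\omega\le1$. Suppose that $W(0)$ is $\theta$-neutral at scale $\omega$, and that*
$$\theta\le\Big(\frac{\epsilon}{d\log N}\Big)^{C_0},\qquad \eta\le\Big(\frac{\epsilon}{Nd}\Big)^{C_0}.$$
*Then $\ell(k)\le\epsilon$ for all*
$$k\ge k_0:=\Big\lceil\frac{C_0\,d}{\eta\,\epsilon}\log\frac{Nd}{\epsilon}\Big\rceil .$$
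*If also $\epsilon\le\phi^2/8$, then $\ell(k)\le\epsilon\,(1-\eta\phi^2/8)^{k-k_0}$ for all $k\ge k_0$.*

#### 3.2.1 On the Assumptions

No condition is placed on the rank of $\Phi$ or on gaps between its singular values. For a full-rank target, the choice $\epsilon=\phi^2/8$ gives convergence to the global minimum under hypotheses that do not depend on the final accuracy. The allowed scales include $\omega=1$, which corresponds to the customary entry variance $1/d_0$.

The theorem is not local. The initial loss exceeds that of the zero matrix, so there is no deficiency margin. For a full-rank target, the row space of $W$ must turn through almost a right angle. Moreover, the proof shows that when $\omega=1$, all singular values of $W$ fall to order $N^{-1/2}$ before the target is learned.

#### 3.2.2 Proof

**Reduced dynamics.** Under gradient flow from balanced weights, balancedness persists and the end-to-end matrix obeys
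$$\dot W=F(W):=\sum\nolimits_{j=1}^N(WW^\top)^{\frac{N-j}N}(\Phi-W)(W^\top W)^{\frac{j-1}N} \tag{2}$$
(Arora et al., 2018, Theorem 1). For $W$ of rank $d$, define
$$S=(WW^\top)^{1/N},\qquad\Sigma=S^{N/2},\qquad Q=\Sigma^{-1}W,\qquad H=\Phi Q^\top .$$
Then $QQ^\top=I$ and $HH^\top\preceq\Gamma\preceq I$. Matrix entries will be taken in an eigenbasis of $S$. We write $s_i$ for the eigenvalues of $S$, and put $\sigma_i=s_i^{N/2}$ and $c_{ij}=(\sigma_i-\sigma_j)/(s_i-s_j)$, the latter read as a derivative when $s_i=s_j$. Equation (2) implies
$$\dot S=H\Sigma+\Sigma H^\top-2\Sigma^2,\qquad \dot H=(\Gamma-HH^\top)\Sigma S^{-1}-H\Omega,\qquad\Omega_{ij}=c_{ij}(H_{ij}-H_{ji}). \tag{3}$$

To see this, let $\mathcal K(X)=\sum_jS^{N-j}XS^{j-1}$. This is the derivative of $S\mapsto S^N$, and it multiplies entry $(i,j)$ by $(\sigma_i+\sigma_j)c_{ij}$. We have
$$F(W)=\mathcal K(H-\Sigma)Q+S^{N-1}(\Phi-HQ),\qquad (\Phi-HQ)Q^\top=0 .$$
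Differentiating $S^N=WW^\top$ gives the equation for $S$. Differentiating $W=\Sigma Q$, with the skew matrix $\Omega:=\dot QQ^\top$, gives
$$\dot Q=\Omega Q+\Sigma S^{-1}(\Phi-HQ),\qquad \dot\Sigma+\Sigma\Omega=\mathcal K(H-\Sigma).$$
The first of these yields $\dot H$, and the skew part of the second yields $\Omega$.

Gradient descent follows (3) up to a small error in velocity.

**Lemma 1.** *Let $W(0)$ be $\frac12$-neutral at a scale $\omega\in[N^{-1/2},1]$. Let $\Lambda=\max\{N,d,T\}$ and $\eta\le\Lambda^{-C}$, with $C$ large enough. Interpolate the matrices $W(k)$ linearly, placing iteration $k$ at time $t=\eta k$. On $[0,T]$ the interpolant has rank $d$, and its pair $(S,H)$ satisfies (3) up to additive errors of Frobenius norm at most $\zeta=\eta\,\mathrm{poly}(\Lambda)$.*

*Proof.* See Appendix A.2. ∎

**Decoupled solutions.** For $\gamma\in[0,2]$, let $\bar s(t,\gamma)$ and $\bar a(t,\gamma)$ solve the scalar version of (3):
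$$\dot{\bar s}=2\bar\sigma(\bar a-\bar\sigma),\qquad\dot{\bar a}=(\gamma-\bar a^2)\bar\sigma/\bar s,\qquad\bar\sigma=\bar s^{N/2},\qquad\bar\sigma(0)=\omega,\quad\bar a(0)=0. \tag{4}$$
Then $\bar S=\bar s(t,\Gamma)$ and $\bar H=\bar a(t,\Gamma)$ solve (3) from a $0$-neutral start.

**Lemma 2.** *Put $p=\partial_\gamma\bar s$ and $q=\partial_\gamma\bar a$. The following hold uniformly in $N\ge3$, $\omega\in[N^{-1/2},1]$ and $\gamma\in[0,2]$.*

1. *$0\le\bar a\le\sqrt\gamma$ and $0<\bar\sigma\le\sqrt2$. For $t>0$, $p,q>0$.*
2. *For $0<t\le1$: $\bar s\asymp1$, $\bar\sigma\lesssim(Nt)^{-1/2}$ and $\bar a\lesssim N^{-1/2}$.*
3. *For $t\ge1$: $p\gtrsim1/N$, $\dot p\le Cp/t$ and $q/p\lesssim N$. At $t=1$, $q/p\lesssim\sqrt N$.*
4. *For $t\ge2$: $\lambda(t,\gamma):=\bar\sigma^2-2\bar\sigma\bar a+\gamma\lesssim\log(Nt)/t$.*

*Proof.* See Appendix A.3. ∎

**A modulated energy.** The vector field in (3) has Lipschitz constant growing with $N$, so comparing $(S,H)$ with $(\bar S,\bar H)$ directly over a long time is too costly. Instead, we assign to each eigenvalue of $S$ the decoupled solution that currently passes through it.

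Let $t\ge1$ and $0<s<\bar s(t,2)$. Define $g_t(s)$ as the value $\gamma$ with $\bar s(t,\gamma)=s$, or as $0$ if $s\le\bar s(t,0)$. With $\sigma=s^{N/2}$, set
$$a_t(s)=\bar a(t,g_t(s)),\qquad v_t(s)=2\sigma(a_t(s)-\sigma),\qquad\mathcal D=\partial_t+v_t\partial_s .$$
By (4) and Lemma 2, $a_t$ and $g_t$ are nonnegative, nondecreasing and $CN$-Lipschitz. On either side of $s=\bar s(t,0)$,
$$\mathcal Dg=0,\qquad\mathcal Da=(g-a^2)\sigma/s,\qquad\partial_sv_t\le C/t. \tag{5}$$
For the last inequality, note that $\partial_sv_t=\dot p/p$ above this point and $v_t=-2s^N$ below it.

Let $\Psi_t(\gamma)=\int_0^\gamma\bar s(t,\gamma')d\gamma'$ and $\psi_t(s)=s\,g_t(s)-\Psi_t(g_t(s))$, so that $\partial_s\psi_t=g_t$. Our energy is
$$\mathcal E=\big\|(H-a_t(S))S^{1/2}\big\|_F^2+\mathcal B,\qquad\mathcal B=\operatorname{Tr}\big(\psi_t(S)+\Psi_t(\Gamma)-\Gamma S\big).$$
Let $\gamma_j$ be the eigenvalues of $\Gamma$, and let $\pi_{ij}$ be the squared inner products between eigenvectors of $S$ and of $\Gamma$. Then $\mathcal B=\sum_{i,j}\pi_{ij}B_t(s_i,\gamma_j)$, where
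$$B_t(s,\gamma)=\psi_t(s)+\Psi_t(\gamma)-s\gamma=\int_\gamma^{g_t(s)}\big(s-\bar s(t,\gamma')\big)d\gamma' . \tag{6}$$
The integrand has the sign of $g_t(s)-\gamma$. Since $p\gtrsim1/N$, Equations (6) and (1) give
$$N^{-1}\|g_t(S)-\Gamma\|_F^2\ \lesssim\ \mathcal B\ \lesssim\ N\|S-\bar S\|_F^2 . \tag{7}$$

The next lemma is the heart of the argument. Its growth rate involves neither depth nor dimension.

**Lemma 3.** *In the setting of Lemma 1, for almost every $t\in[1,T]$ at which $\|S\|<\bar s(t,2)$,*
$$\dot{\mathcal E}\le\frac Ct\,\mathcal E+\zeta\,\mathrm{poly}(\Lambda).$$

*Proof.* The path is piecewise analytic. By Rellich's theorem, the eigenvalues and eigenvectors of $S$ can be chosen piecewise analytic. On each piece, $s_i-\bar s(t,0)$ has isolated zeros or vanishes identically. The chain rule therefore holds almost everywhere, with $\partial_sa=0$ at $s=\bar s(t,0)$.

The derivative $\dot{\mathcal E}$ is affine in $(\dot S,\dot H)$, with coefficients at most $\mathrm{poly}(\Lambda)$. So the errors of Lemma 1 contribute at most $\zeta\,\mathrm{poly}(\Lambda)$, and we may compute with the exact velocities (3).

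Write $f(s)=s\,a_t(s)$ and $h_i=H_{ii}$. A subscript $i$ on a function means evaluation at $s_i$. Expanding the square,
$$\mathcal E=\operatorname{Tr}(HSH^\top-\Gamma S)-2\operatorname{Tr}(f(S)H)+\sum\nolimits_i(s_ia_i^2+\psi_i)+\operatorname{Tr}\Psi_t(\Gamma).$$

*First term.* For balanced weights, $HSH^\top=\Phi W_1^\top W_1\Phi^\top$. Under gradient flow, $\frac d{dt}W_1^\top W_1=(\Phi-W)^\top W+W^\top(\Phi-W)$. Using $W\Phi^\top=\Sigma H^\top$ and (3), we get
$$\frac d{dt}\operatorname{Tr}(HSH^\top-\Gamma S)=2\operatorname{Tr}(\Gamma\Sigma^2)-2\|H\Sigma\|_F^2\le2\sum\nolimits_i\sigma_i^2(\Gamma_{ii}-h_i^2). \tag{8}$$

*Second term.* We claim that the off-diagonal entries of $H$ can only help:
$$\frac d{dt}\operatorname{Tr}(f(S)H)\ge\sum\nolimits_i\big[a_i\sigma_i(\Gamma_{ii}-h_i^2)+h_i\dot f_i\big]. \tag{9}$$
For $i\ne j$, entry $(i,j)$ of $\frac d{dt}f(S)$ equals $f_{ij}\dot S_{ij}$, where $f_{ij}=(f_i-f_j)/(s_i-s_j)$. If $s_i=s_j$, both this entry and $\dot S_{ij}$ vanish in the analytic eigenbasis, and we put $f_{ij}=a_i$.

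Fix a pair $i\neq j$ with $s_i\ge s_j$, and let $x=H_{ij}$, $y=H_{ji}$. By (3), this pair contributes to the difference between the two sides of (9) the amount
$$c_{ij}(x-y)(f_ix-f_jy)+f_{ij}(x+y)(\sigma_jx+\sigma_iy)-a_i\sigma_ix^2-a_j\sigma_jy^2 .$$
Since $c_{ij}(f_i-f_j)=f_{ij}(\sigma_i-\sigma_j)$, the first two terms add up to
$$\tfrac12c_{ij}(f_i+f_j)(x-y)^2+\tfrac12f_{ij}(\sigma_i+\sigma_j)(x+y)^2 .$$
The functions $a_t(s)$ and $\sigma/s$ are nondecreasing, so $f_{ij}\ge a_i$ and $c_{ij}\ge\sigma_i/s_i$. The last display is thus at least $a_i\sigma_i(x^2+y^2)$. As $a_i\sigma_i\ge a_j\sigma_j$, inequality (9) follows.

*Diagonal terms.* Drop the index $i$, and put $e=h-a$ and $a'=\partial_sa_t\ge0$. By (3) and (5), the total derivatives along the eigenvalue are
$$\dot s=v+2\sigma e,\qquad\dot a=(g-a^2)\sigma/s+2\sigma ea',\qquad\dot\psi=\mathcal D\psi+2\sigma eg .$$
By (8) and (9), index $i$ contributes to $\dot{\mathcal E}$ at most
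$$\begin{aligned}
&-v(\Gamma_{ii}-h^2)-2h\dot f+\tfrac d{dt}(sa^2)+\dot\psi\\
&\qquad=-v(\Gamma_{ii}-h^2)+(e^2-h^2)\dot s-2es\dot a+\dot\psi\\
&\qquad=\mathcal D\psi-v\Gamma_{ii}-2\sigma e^2(a+\sigma+2sa').
\end{aligned}$$
The terms linear in $e$ have canceled, and the quadratic term is nonpositive. Since $\Gamma_{ii}=\sum_j\pi_{ij}\gamma_j$, adding $\partial_t\operatorname{Tr}\Psi_t(\Gamma)$ gives
$$\dot{\mathcal E}\le\sum\nolimits_{i,j}\pi_{ij}\,\mathcal DB_t(s_i,\gamma_j).$$
Finally, (5) and (6) yield
$$\mathcal DB_t(s,\gamma)=\int_\gamma^{g_t(s)}\big[v_t(s)-v_t(\bar s(t,\gamma'))\big]d\gamma'\le\frac CtB_t(s,\gamma).\qquad∎$$

*Proof of Theorem 1.* Let $T$ be the first multiple of $\eta$ above $C(d/\epsilon)\log(Nd/\epsilon)$, with $C$ large. Lemma 1 applies, with $\Lambda=\mathrm{poly}(Nd/\epsilon)$.

*The interval $[0,1]$.* Put
$$x=\|S-\bar S\|_F,\qquad y=\|H-\bar H\|_F,\qquad z=Nx+\sqrt Ny .$$
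Neutrality and (1) give $z(0)\lesssim\theta$. Let $b=(Nt)^{-1/2}$. As long as $z$ is below a small absolute constant, Lemma 2(2) places the spectra of $S$ and $\bar S$ in an interval on which $s\asymp1$ and $s^{N/2}\lesssim b$. On that interval, $s^{N/2}$ and $s^{N/2-1}$ are $CNb$-Lipschitz.

Subtract the two copies of (3). The term $-2(S^N-\bar S^N)$ has nonpositive inner product with $S-\bar S$, so it can be discarded. Since $\bar H$ is symmetric, $\|\Omega\|_F\lesssim Nby$. Also $\|H\|,\|\bar H\|\lesssim N^{-1/2}$. Hence
$$\dot x\lesssim by+\sqrt Nbx+\zeta,\qquad\dot y\lesssim Nbx+\sqrt Nby+\zeta ,$$
and so $\dot z\lesssim t^{-1/2}z+N\zeta$. By Grönwall's inequality, $z\lesssim\theta+N\zeta$. For large $C_0$ this keeps $z$ small on all of $[0,1]$.

At $t=1$ we have $\bar H=a_1(\bar S)$, and $a_1$ is $C\sqrt N$-Lipschitz. Also $\|S\|<\bar s(1,2)$, because $\bar s(1,2)-\bar s(1,1)\gtrsim1/N$. With (7), we obtain
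$$N\mathcal E(1)\lesssim(\theta+N\zeta)^2 .$$

*The interval $[1,T]$.* As long as $\|S\|<\bar s(t,2)$, Lemma 3 gives
$$N\mathcal E(t)\lesssim T^C\big(\theta^2+\eta\,\mathrm{poly}(\Lambda)\big).$$
Now $T$ is at most a fixed power of $d\log N/\epsilon$. For large $C_0$, the bound therefore gives $N\mathcal E(t)\le c\,\epsilon^2/d$, with $c$ as small as we wish. If $\|S\|$ approached $\bar s(t,2)$, then $\|g_t(S)\|$ would approach $2$ while $\|\Gamma\|\le1$, contradicting (7). So the bound holds up to time $T$.

*The loss.* At time $T$, twice the loss equals $\operatorname{Tr}(\Sigma^2-2\Sigma H+\Gamma)$, which we write as
$$\sum\nolimits_i(\sigma_i^2-2\sigma_ia_i+g_i)+\operatorname{Tr}(\Gamma-g_T(S))-2\operatorname{Tr}\big(\Sigma(H-a_T(S))\big).$$
The $i$-th summand is at most $\lambda(T,g_i)$. By Lemma 2(4), (7) and Cauchy–Schwarz, the whole expression is
$$\lesssim d\log(NT)/T+\sqrt{dN\mathcal E(T)} .$$
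Our choices of constants make the loss at most $\epsilon$. It never increases afterwards (Lemma 5 in the appendix), which proves the first assertion.

*Linear rate.* Suppose $\ell(k)\le\phi^2/8$. Then $\sigma_{min}(W)\ge\phi/2$ and $\|W\|\le3/2$. Lemmas 4 and 5 give $\|W_1\|^2\le2$, so $\sigma_{min}(W_{2:N})^2\ge\phi^2/8$. Thus $\|\nabla_1\|_F^2\ge\phi^2\ell(k)/4$, and the descent inequality of Lemma 5 gives $\ell(k+1)\le(1-\eta\phi^2/8)\ell(k)$. ∎

### 3.3 The Threshold under Random Initialization

We use the following standard bound (Davidson and Szarek, 2001). Let $G$ be an $m\times n$ standard Gaussian matrix with $m\le n$. Each of the inequalities
$$\sigma_{min}(G)\ge\sqrt n-\sqrt m-u,\qquad\|G\|\le\sqrt n+\sqrt m+u \tag{10}$$
fails with probability at most $e^{-u^2/2}$.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\epsilon,\omega,\eta$ be as in Theorem 1, and let $0<\beta<1$. Suppose that the entries of $W(0)$ are independent $\mathcal N(0,\omega^2/d_0)$, and that*
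$$d_0\ge N\Big(\frac{d\log N}{\epsilon}\Big)^{C_1}\log\frac2\beta .$$
*Then the conclusions of Theorem 1 hold with probability at least $1-\beta$.*

*Proof.* Let $V_\Phi\in\mathbb R^{d_0\times d}$ have orthonormal columns whose span contains the rows of $\Phi$. Apply (10), with $u^2=2\log(4/\beta)$, to the rescaled matrices $W(0)$ and $W(0)V_\Phi$. With probability at least $1-\beta$,
$$\|\omega^{-2}W(0)W(0)^\top-I\|_F+\omega^{-1}\|\Phi W(0)^\top\|_F\lesssim\sqrt d\,(\sqrt d+u)/\sqrt{d_0}.$$
For large $C_1$, this gives the required neutrality. ∎

The condition on $d_0$ can always be met by appending zero columns to $\Phi$, which enlarges only the first layer. The next theorem shows that its essentially linear dependence on $N$ cannot be removed.

Let $n_\Phi$ be the number of distinct subset sums of the eigenvalues of $\Gamma$. It is at most $2^d$, and it equals $d+1$ when the singular values of $\Phi$ are equal and positive.

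**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Let $\phi>0$ and $0<\beta<1$. Let the entries of $W(0)$ be independent $\mathcal N(0,\varsigma^2)$, with any $\varsigma>0$. Put*
$$R=\frac{\beta^2N}{d\,d_0},\qquad\Lambda=\max\{N,d_0,\varsigma,1/\varsigma,1/\phi,1/\beta\}.$$
*If $R\ge C_2\log\Lambda$ and $\eta\le\Lambda^{-C_2}/n_\Phi$, then with probability at least $\frac12-3\beta-e^{-d_0/2}$,*
$$\ell(k)\ge\phi^2/2\qquad\text{for all }k\le e^{R/144}/\eta .$$

*Proof.* See Appendix A.4. ∎

The mechanism is as follows. Half of all draws have $\det(W\Phi^\top)<0$, and this sign must change before the loss can become small. The part of $W_1$ orthogonal to the target never grows. This forces the sign change to occur at a point where $\sigma_{min}(W)$ is exponentially small, and such a point takes exponentially long to reach.

To read off the threshold, fix $d$ and $\phi>0$, take entry variance $1/d_0$, and let $d_0\to\infty$. Use a sufficiently small inverse-polynomial learning rate.

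- If $N\le d_0/(\log d_0)^{C_1+1}$, gradient descent converges in polynomial time with probability $1-o(1)$.
- If $N\ge d_0(\log d_0)^2$, it needs superpolynomial time with probability at least $1/2-o(1)$.

## 4 Related Work

For a single output, Theorem 2 of Arora et al. (2019a) gives polynomial convergence at every depth, with any fixed probability below $1/2$. Our Theorem 3 shows that, for small learning rates, the value $1/2$ cannot be improved uniformly in depth. Elkabetz and Cohen (2021) obtain almost sure convergence for a single output, with depth treated as a constant. Eftekhari (2020) and Chen et al. (2022) analyze balanced gradient flow when some layer has one neuron.

With several outputs, Bah et al. (2022) and Nguegnang et al. (2024) prove convergence to a minimizer among matrices of some rank, without a rate. Elhishi et al. (2026) give sharp gradient inequalities once the loss is small. The closest result to ours is that of Luo et al. (2025), for depth four and square targets with equal singular values. They treat balanced gradient flow, and gradient descent with a balancing regularizer. We allow any depth $N\geq 3$ and any spectrum, with no regularizer. We do require a large input dimension and a scale that is not too small, so our theorem does not contain theirs.

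Other known routes to polynomial dependence on depth use wide layers (Du and Hu, 2019; Hu et al., 2020), restricted targets (Bartlett et al., 2018), or deliberately unbalanced weights (Wu et al., 2019).

Several of our ingredients have precedents.

- Decoupled solutions go back to Saxe et al. (2014), and analytic spectral decompositions of the trajectory to Arora et al. (2019b).
- The time change that solves (4) follows the single-output analysis of Elkabetz and Cohen (2021).
- Inequality (9) is a weighted matrix counterpart of the monotone alignment in Chen et al. (2022). It is also related to the nonincreasing skew-Hermitian error of Luo et al. (2025).
- Comparing a solution with a reference velocity field through a modulated energy comes from fluid mechanics (Dafermos, 1979; Brenier, 2000). The bound $\partial_sv\le C/t$ is of the type introduced by Oleinik (1957).
- For square networks, conservation of the determinant's sign under balanced flow appears in Razin and Cohen (2020). In rectangular networks the sign can change, and Theorem 3 bounds the time this takes.

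## 5 Conclusion

Balanced initialization trains linear networks of minimal width in polynomial time, for arbitrary targets, when the input dimension exceeds the depth by a suitable factor. When the depth is substantially larger than the input dimension, it fails to do so on about half of all draws.

Our two bounds differ by logarithms and by polynomial factors in $d$ and $1/\phi$, and we have not optimized the exponents. The upper bound does not cover scales far below $N^{-1/2}$, and the lower bound does not cover large learning rates. It also remains open whether, with several outputs and depth above the threshold, the draws with positive determinant converge efficiently.

# Appendix

## A Deferred Proofs

### A.1 Preliminary Lemmas

These two lemmas are variants of estimates in Arora et al. (2019a), in a form that needs no deficiency margin.

**Lemma 4.** *Let $A_1,\dots,A_n$ be $\delta$-balanced. Put $A=A_n\cdots A_1$ and $M=\max_j\|A_j\|$. Then $M^2\le\|A\|^{2/n}+2n\delta$, and*
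$$\|AA^\top-(A_nA_n^\top)^n\|_F,\ \ \|A^\top A-(A_1^\top A_1)^n\|_F\ \le\ n^2\delta M^{2n-2}.$$

*Proof.* Balancedness gives $M^2\le\|A_1\|^2+n\delta$, so for the first claim we may assume $\|A_1\|^2>n\delta$. Let $x_0$ be a top right singular vector of $A_1$, and let $x_j=A_jx_{j-1}$. By balancedness and Cauchy–Schwarz,
$$\|x_{j+1}\|^2\ge\|A_j^\top x_j\|^2-\delta\|x_j\|^2\ge\|x_j\|^4/\|x_{j-1}\|^2-\delta\|x_j\|^2 .$$
Each ratio $\|x_j\|^2/\|x_{j-1}\|^2$ is therefore at least $\|A_1\|^2-n\delta$. Multiplying the ratios proves the first claim.

For the second claim, use the identity
$$A_{j+1}(A_{j+1}^\top A_{j+1})^jA_{j+1}^\top=(A_{j+1}A_{j+1}^\top)^{j+1}.$$
Working outward from the center, it turns $AA^\top$ into $(A_nA_n^\top)^n$ through at most $n^2$ replacements of a factor $A_jA_j^\top$ by $A_{j+1}^\top A_{j+1}$. Each replacement costs at most $\delta M^{2n-2}$. The argument for $A^\top A$ is symmetric. ∎

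**Lemma 5.** *Let $\Lambda\ge\max\{N,d,\|W(0)\|\}$ and $\eta\le\Lambda^{-C}$, with $C$ large enough. Then at every iteration:*

- *$\ell(k+1)\le\ell(k)-\frac\eta2\|\nabla(k)\|^2$;*
- *the weights are $\delta$-balanced, with $\delta=2\eta\ell(0)$;*
- *$\max_j\|W_j\|^N$ and $\|\nabla\|$ are at most $\mathrm{poly}(\Lambda)$.*

*Proof.* Assume that the descent inequality held at all earlier steps. Since $W_{j+1}^\top\nabla_{j+1}=\nabla_jW_j^\top$, one step changes $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ by exactly $\eta^2(\nabla_{j+1}^\top\nabla_{j+1}-\nabla_j\nabla_j^\top)$. The accumulated change is thus at most $2\eta\ell(0)$.

Also $\|W\|\le b:=1+\sqrt{2\ell(0)}$. Lemma 4 then gives $\|W_j\|\le b^{1/N}(1+1/N)$. On the convex set where all $\|W_j\|\le b^{1/N}(1+2/N)$, every partial product has norm at most $e^2b$. The gradient and Hessian of $L^N$ are therefore bounded there by $\mathrm{poly}(\Lambda)$. The next step stays in this set and satisfies the descent inequality. ∎

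### A.2 Proof of Lemma 1

Fix a constant $m$, and work up to the first time at which the interpolant has $\sigma_{min}=\Lambda^{-m}$. In this paragraph the exponents in $\mathrm{poly}(\Lambda)$ may depend on $m$. By Lemma 5 and Taylor's theorem, the velocity $(W(k+1)-W(k))/\eta$ is within $\eta\,\mathrm{poly}(\Lambda)$ of
$$\sum\nolimits_jW_{j+1:N}W_{j+1:N}^\top(\Phi-W)W_{1:j-1}^\top W_{1:j-1}.$$
By Lemma 4, at the same cost we may replace the two Gram matrices by $(W_NW_N^\top)^{N-j}$ and $(W_1^\top W_1)^{j-1}$. That lemma also shows that $(W_NW_N^\top)^N$ and $(W_1^\top W_1)^N$ are within $\eta\,\mathrm{poly}(\Lambda)$ of $WW^\top$ and $W^\top W$. These four matrices have rank $d$, and their nonzero eigenvalues are at least $\Lambda^{-2m}/2$. Applying (1) to fractional powers, we find that the velocity is within $\eta\,\mathrm{poly}(\Lambda)$ of $F(W(k))$. In this region, $F$, $S$ and $H$ have derivatives in $W$ bounded by $\mathrm{poly}(\Lambda)$. Hence (3) holds with errors $\zeta=\eta\,\mathrm{poly}(\Lambda)$.

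It remains to show that the stopping time exceeds $T$. For small $\eta$ we have $\zeta\le\sigma_i$. Since $H-\Sigma=(\Phi-W)Q^\top$,
$$\dot s_i\ge-\sigma_i(2\|W-\Phi\|+1),\qquad\text{so}\qquad\frac d{dt}\sigma_i^{-(1-2/N)}\le N(\|W-\Phi\|+1).$$
Here $1-2/N\ge1/3$, $\sigma_i(0)\gtrsim N^{-1/2}$, and $\|W-\Phi\|\le\sqrt{2\ell(0)}\lesssim\sqrt d$. Integrating gives $\sigma_i\ge\Lambda^{-m_0}$, with $m_0$ absolute and independent of $m$. Take $m=m_0+1$. ∎

### A.3 Proof of Lemma 2

We drop the bars. Define a new time $\tau$ by $d\tau/dt=\sigma/s$ and $\tau(0)=0$. The derivatives $p,q$, which are taken at fixed $t$, start at zero and satisfy
$$\frac{dp}{d\tau}=2sq+N(a-2\sigma)p,\qquad\frac{dq}{d\tau}=1-2aq+\Big(\frac N2-1\Big)\frac{\gamma-a^2}{s}\,p . \tag{11}$$
The bounds on $a$ and $\sigma$ in part 1 follow directly from (4). System (11) then has nonnegative off-diagonal coefficients. It therefore preserves the componentwise order between solutions, and $p,q>0$ for $t>0$. This proves part 1. For the other parts we may assume $\gamma>0$, by continuity.

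Put $x=\sqrt\gamma\,\tau$. Solving (4) in the time $\tau$ gives
$$a=\sqrt\gamma\tanh x,\qquad\frac1\sigma=\frac1{\cosh^Nx}\Big(\frac1\omega+N\int_0^\tau\cosh^N(\sqrt\gamma\,\tau')\,d\tau'\Big). \tag{12}$$
In particular $1/\sigma\le1/\omega+N\tau$, so $\tau\to\infty$ as $t\to\infty$. We will use the quantities
$$y=N\sinh^2x,\quad G=a/\sigma,\quad\nu=\sigma^2/s,\quad v=\dot s,\quad u=2(\gamma-\sigma^2)-(N+2)v,\quad\rho=\dot p/p .$$
Note that $v/s=2\nu(G-1)$. Direct differentiation gives
$$\frac d{dt}\log y=\frac{2\gamma}{Gs},\qquad2\Big(1+\frac yN\Big)\frac{dG}{dy}=1-G+\frac Gy, \tag{13}$$
$$\dot v=\nu u+\frac{(N-1)v^2}{2s},\qquad\dot u=-2N\nu v-(N+2)\dot v . \tag{14}$$
Differentiating the first equation of (14) in $\gamma$, and dropping the term $-(N-1)v^2/(2s^2)$, we obtain
$$\dot\rho\le2\nu\Big(\frac1p-N\nu\Big)+\frac{(N-1)\nu u}s-\Big((N+2)\nu-\frac{(N-1)v}s\Big)\rho-\rho^2 . \tag{15}$$

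**Step 1: bounded $y$.** Suppose $y\le Y$ for a constant $Y$. The implied constants in this step depend on $Y$, and we will only use absolute values of $Y$. We have $\cosh^Nx\le e^{Y/2}$ and $N\gamma\tau^2\le Y$. From (12) and $t=\int_0^\tau\sigma^{-(1-2/N)}d\tau'$,
$$1/\sigma\asymp1/\omega+N\tau,\qquad t\asymp\tau s/\sigma . \tag{16}$$
Since $1/\omega\le\sqrt N$, it follows that $N\sigma\tau\lesssim1$ and $\gamma\tau/\sigma\lesssim1$. Hence
$$N\nu+\gamma/s\lesssim1/t,\qquad G\lesssim1 . \tag{17}$$
The second equation of (11) gives $q\gtrsim\tau$. Integrating the first over $[\tau/2,\tau]$, where $N\sigma\lesssim1/\tau$, gives
$$p\gtrsim s\tau^2 . \tag{18}$$
Thus $\nu/p\lesssim t^{-2}$ and $(N|v|+|u|)/s\lesssim1/t$. When $\rho\ge0$, (15) becomes
$$\dot\rho\le C/t^2+C\rho/t-\rho^2 . \tag{19}$$

**Step 2: large $y$.** We show that for an absolute constant $Y_*$,
$$1<G\le5/4\quad\text{and}\quad u\le0\qquad\text{whenever }y\ge Y_* . \tag{20}$$
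By (12) and the identity $\cosh^Nx=1+N\int_0^x\cosh^Nx'\tanh x'\,dx'$,
$$(G-1)\cosh^Nx\ge-1+N\int_0^x(\tanh x-\tanh x')\cosh^Nx'\,dx'\ge-1+\frac N2\tanh^2x .$$
The last step uses $\cosh^Nx'\ge\cosh^{-2}x'$. At $y=12$ we have $N\tanh^2x=y/(1+y/N)\ge12/5$. At that point, therefore,
$$G-1\ge e^{-6}/5,\qquad Nv=2Na^2(G-1)/G^2\gtrsim\gamma .$$
By (13), $G$ stays above $1$ from then on, and so $v$ stays positive.

If $y\ge12$ and $G\ge5/4$, then (13) gives $dG/dy\le-1/(14(1+y/3))$. The integral of this bound diverges. Together with (17), this shows that $G\lesssim1$ at all times, and that $G\le5/4$ beyond an absolute value of $y$.

At $y=12$ we have $u\le2\gamma$. As long as $u$ remains positive, (14) shows that $v$ increases, so $Nv\gtrsim\gamma$ and $\dot u\le-c\gamma^2/s$. By (13), $du/d\log y\le-c\gamma$. Hence $u$ becomes nonpositive by an absolute value of $y$. It remains so, since $\dot u<0$ whenever $u=0$ and $v>0$. This proves (20).

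**Step 3: a lower bound on $p$.** Let $t_*$ be the time at which $y=Y_*$. There $\gamma-\sigma^2\ge\gamma-a^2\gtrsim\gamma$, so (20) gives
$$Nv\gtrsim\gamma,\qquad\dot a/a\gtrsim\gamma/s\qquad\text{at }t_* .$$
The differential equations in (4) are invariant under time shifts. They are also invariant under the scaling
$$(s(t),a(t),\gamma)\mapsto\big(\xi s(\xi^{N-1}t),\ \xi^{N/2}a(\xi^{N-1}t),\ \xi^N\gamma\big).$$
Differentiating these symmetries shows that, for any constant $t'$, the pair
$$\frac1{N\gamma}\Big(s+(N-1)(t-t')v,\ \ \frac N2a+(N-1)(t-t')\dot a\Big)$$
solves (11). Choose $t'=t_*+Cs(t_*)/\gamma$, with $C$ so large that both components are nonpositive at $t_*$. By order preservation, this pair lies below $(p,q)$ after $t_*$. Using $u\le0$, we get for $t\ge2t'$
$$N\gamma p\ge s+\tfrac25t(\gamma-\sigma^2),\qquad\text{and hence}\qquad\frac1p-N\nu\le\frac{5N}{2t}. \tag{21}$$
For such $t$, when $\rho\ge0$, (15) and (20) give
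$$\dot\rho\le5N\nu/t-N\nu\rho/2-\rho^2 . \tag{22}$$
By (17), $t'\lesssim s(t_*)/\gamma$. After $t_*$ we have $\frac d{dt}\log y\le2\gamma/s(t_*)$. So $y(2t')\lesssim1$, and Step 1 covers all of $(0,2t']$.

**Step 4: the bound on $\rho$.** Put $m=t\rho$. By (19) and (22), $t\dot m\le-m^2/2$ whenever $m$ exceeds a large absolute constant. If $m$ exceeded that constant at some time, then going backward it would blow up at a positive time. This is impossible, since $p>0$. Hence $\dot p\le Cp/t$ for all $t>0$.

**Step 5: parts 2 and 3.** While $y\le12$, (16) gives $\sigma\gtrsim\sqrt{\gamma/N}$, and afterwards $\sigma$ increases. So $s\gtrsim\gamma^{1/N}\gtrsim\gamma$ at all times. By (13), $\frac d{dt}\log y\lesssim1$ once $y\ge12$. Thus $y(1)\lesssim1$, and Step 1 covers $(0,1]$.

On this interval, (16) gives $\tau(N\tau)^{1-2/N}\lesssim1$, so $\tau\lesssim N^{-1/2}$. Consequently $a\lesssim N^{-1/2}$, $\sigma\gtrsim N^{-1/2}$ and $s\asymp1$. By (17), $\sigma^2\lesssim1/(Nt)$. This proves part 2, and shows that $\tau(1)\asymp\sigma(1)\asymp N^{-1/2}$.

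Now let $t\ge1$. If $t\ge2t'$, then (21) gives $p\ge s/(N\gamma)\gtrsim1/N$. Otherwise (16) gives $1/\sigma\lesssim N\tau$, and (18) gives $p\gtrsim\tau^{2-2/N}\gtrsim1/N$.

The first equation of (11) yields
$$\frac qp\le\frac{\rho}{2\sigma}+\frac{N\sigma}s\lesssim\frac1{t\sigma}+\frac{N\sigma}s .$$
At $t=1$ this is $O(\sqrt N)$. For all $t\ge1$ it is $O(N)$, because $1/\sigma\le1/\omega+N\tau\lesssim Nt$. This proves part 3.

**Step 6: part 4.** Since $G,s\lesssim1$ and $y(1)\ge N\gamma\tau(1)^2\gtrsim\gamma$, Equation (13) gives $y\gtrsim\gamma e^{c\gamma t}$ for $t\ge1$. Therefore
$$\gamma-a^2=\frac\gamma{1+y/N}\lesssim\min\{\gamma,Ne^{-c\gamma t}\}\lesssim\frac{\log(Nt)}t .$$
Next, $\lambda=(\sigma-a)^2+\gamma-a^2$ satisfies
$$\dot\lambda=-2\nu\big[N(\sigma-a)^2+\gamma-a^2\big]\le-2\nu\lambda .$$
If $\lambda(t)\le2(\gamma-a(t/2)^2)$, we are done. Otherwise, since $\lambda$ decreases and $a$ increases, $(\sigma-a)^2\ge\lambda/2$ throughout $[t/2,t]$. There $\nu\gtrsim\sigma^2\gtrsim(\sigma-a)^2$, so $\dot\lambda\le-c\lambda^2$. This gives $\lambda(t)\lesssim1/t$. ∎

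### A.4 Proof of Theorem 3

**The event.** Let the columns of $V_\Phi$ be an orthonormal basis of the row space of $\Phi$, and let $\Pi=I-V_\Phi V_\Phi^\top$. By symmetry, $\det(W(0)\Phi^\top)<0$ with probability $1/2$. A $d\times d$ standard Gaussian matrix has smallest singular value below $\beta/\sqrt d$ with probability at most $2.35\beta$ (Sankar et al., 2006). Together with (10), this shows that with the stated probability,
$$\det(W(0)\Phi^\top)<0,\qquad\sigma_{min}(W(0)V_\Phi)\ge\varsigma\beta/\sqrt d,\qquad\|W(0)\|\le3\varsigma\sqrt{d_0}.$$
We work on this event. Put $\mu=\beta/(3\sqrt{dd_0})$. Then $\sigma_{min}(Q(0)V_\Phi)\ge\mu$ and $N\mu^2=R/9\ge1$.

The singular values of $W(0)$ lie in $[\Lambda^{-3},\Lambda^3]$. For large $C_2$, those of each initial layer therefore lie in $[e^{-\mu^2/10},e^{\mu^2/10}]$. Lemma 5 applies with $\Lambda^3$ in place of $\Lambda$.

**The sign persists.** Write $Z=W_{2:N}$. Since $\Phi\Pi=0$, a step multiplies $W_1\Pi$ on the left by the contraction $I-\eta Z^\top Z$. Thus, for every $k$,
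$$\|W_1(k)\Pi\|\le e^{\mu^2/10}\sqrt{1-\mu^2}\le e^{-2\mu^2/5}.$$
Let $r(k)=\sigma_{min}(W_1(k))$. Let $K$ be the first iteration with $r(K)\le e^{-\mu^2/4}$, or $\infty$ if there is none.

Both the step lengths and the imbalance are at most $\eta\,\mathrm{poly}(\Lambda)$, whereas $e^{-\mu^2/4}-e^{-2\mu^2/5}\gtrsim1/N$. So along the polygonal path of the weights up to iteration $K$, every layer has smallest singular value above $e^{-2\mu^2/5}$. Hence $Z$ stays invertible. So does $W_1V_\Phi$, because
$$W_1V_\Phi V_\Phi^\top W_1^\top=W_1W_1^\top-W_1\Pi W_1^\top\succ0 .$$
It follows that $\det(WV_\Phi)$ and $\det(\Phi V_\Phi)$ have opposite signs for $k\le K$. The segment between these two matrices then contains a singular matrix, so $\|W-\Phi\|\ge\phi$ and $\ell(k)\ge\phi^2/2$.

It remains to show that $\eta K>e^{N\mu^2/16}=e^{R/144}$. Suppose that this fails.

**The path is short.** We claim that
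$$\sum\nolimits_{k<K}\eta\|\nabla(k)\|\le n_\Phi\,\mathrm{poly}(\Lambda). \tag{23}$$
Consider one iterate. Put $E=W-\Phi$ and $P=WW^\top$, and call a quantity *small* if its norm is at most $\|\nabla\|\,\mathrm{poly}(\Lambda)$. The matrices $EW^\top=\nabla_NW_N^\top$ and $W^\top E=W_1^\top\nabla_1$ are small. Hence so is
$$P(\Gamma-P)=-W(W^\top E)\Phi^\top-P(WE^\top).$$
Since $\Gamma\succeq\phi^2I$, the eigenvalues of $P$ below $\phi^2/2$ are small. Let $\Pi_+$ project onto the remaining eigenvectors of $P$. Then $\Pi_+(\Gamma-P)$ is small, so $\Gamma$ differs from $\Pi_+P+(I-\Pi_+)\Gamma(I-\Pi_+)$ by a small matrix. By Weyl's inequality, $\operatorname{Tr}P$ differs from a subset sum of the eigenvalues of $\Gamma$ by a small number.

Now $2\ell=\operatorname{Tr}\Gamma-\operatorname{Tr}P+2\operatorname{Tr}(EW^\top)$. So the loss is always within $\|\nabla\|\,\mathrm{poly}(\Lambda)$ of one of $n_\Phi$ fixed values.

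Consider the steps with $h/2<\|\nabla\|\le h$. Each starts with its loss in one of $n_\Phi$ intervals of length $h\,\mathrm{poly}(\Lambda)$, and lowers the loss by at least $\eta h^2/8$. There are thus at most $n_\Phi(1+\mathrm{poly}(\Lambda)/(\eta h))$ such steps, and their total length is at most $n_\Phi\,\mathrm{poly}(\Lambda)$. Sum over dyadic $h$ between $e^{-N}$ and $\mathrm{poly}(\Lambda)$. The steps with $\|\nabla\|\le e^{-N}$ add length at most $\eta Ke^{-N}\le1$. This proves (23).

**The smallest singular value barely moves.** Let $K_0<K$ be the last iteration with $r(K_0)>e^{-\mu^2/8}$. Fix $K_0\le k<K$, and put $\varrho=r(k+1)\in[1/2,e^{-\mu^2/8}]$. Let $y$ be the corresponding unit left singular vector of $W_1(k+1)$. Then
$$r(k)-r(k+1)\le\eta\|y^\top\nabla_1(k)\|. \tag{24}$$
At iteration $k$, the matrices $W_N^{-1},\dots,W_2^{-1}$ are $O(\delta)$-balanced, have norms at most $(1+1/N)/\varrho$, and multiply to $Z^{-1}$. Moreover, $W_2(k)^\top W_2(k)$ is within $\eta\,\mathrm{poly}(\Lambda)$ of $W_1(k+1)W_1(k+1)^\top$. Lemma 4 therefore gives
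$$\big\|\varrho^{2N-2}(Z^\top Z)^{-1}y-y\big\|\le\eta\,\mathrm{poly}(\Lambda).$$
Since $\nabla_1=Z^\top E$ and $\|Z^{-1}\|\le e\,\varrho^{1-N}$,
$$\|y^\top\nabla_1\|\le\varrho^{2N-2}\|Z^{-1}E\|+\eta\,\mathrm{poly}(\Lambda)\|\nabla\|\le\mathrm{poly}(\Lambda)\big(e^{-N\mu^2/8}+\eta\|\nabla\|\big).$$
Summing (24) over $K_0\le k<K$ and using (23), we obtain
$$\frac1N\lesssim e^{-\mu^2/8}-e^{-\mu^2/4}\le\mathrm{poly}(\Lambda)\big(e^{-N\mu^2/16}+\eta\,n_\Phi\big).$$
The right-hand side is at most $\mathrm{poly}(\Lambda)\cdot2\Lambda^{-C_2/144}$. For large $C_2$ this is a contradiction. ∎
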